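# Near-Optimal Proximal-Point Methods for Federated Optimization with Replicated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The communication complexity of Acc-S-DANE, the method of Jiang, Rodomanov and Stich, depends on the average second-order dissimilarity $\delta$ rather than on the maximal one. Unlike the maximal dissimilarity, the average can be reduced for arbitrary data by storing each function on several devices. We ask how many communication rounds such replication can save. For $L$-smooth, $\mu$-strongly convex functions and a storage budget of $c$ copies per function, we show that the best placement requires

$$
\tilde\Theta\Bigl(\sqrt{\min\{\delta/\sqrt c,\ L/c\}\,/\,\mu}\ \log\tfrac1\varepsilon\Bigr)
$$

rounds in the worst case. The saving thus grows as $c^{1/4}$ up to $c=(L/\delta)^2$, and as $c^{1/2}$ beyond that point. The second regime is attained by a deterministic variant of Acc-S-DANE that computes its drift correction at the previous iterate. Our lower bound holds for randomized algorithms with unlimited messages and exact local proximal steps. Its proof splits each link of the hard instance among the functions by secret sharing. Both bounds extend to arbitrary placements. For edge-transitive placements and no similarity assumption, they match at $\tilde\Theta(\sigma\sqrt{L/\mu}\log\frac1\varepsilon)$, where $\sigma$ is the normalized second singular value of the placement.

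## 1 Introduction

In federated optimization, a round of communication is usually much more expensive than a local gradient step. Local computation reduces the number of rounds when the functions held by different devices are similar. DANE [18] and its successors make this precise: their complexity depends on a second-order dissimilarity constant in place of the smoothness constant $L$.

Two such constants are in use. Acc-Extragradient [10] needs $O(\sqrt{\delta_{\max}/\mu}\log\frac1\varepsilon)$ rounds, where $\delta_{\max}$ bounds the deviation of each device from the average. Acc-S-DANE [6] replaces $\delta_{\max}$ by the mean-square constant $\delta$. Both analyses regard similarity as a given property of the data.

The improvement from $\delta_{\max}$ to $\delta$ has a further consequence. Suppose that every function is stored on $c$ devices according to an expander graph. Then $\delta$ drops by a factor of order $\sqrt c$, whatever the functions are. In contrast, $\delta_{\max}$ can remain of order $L$ even when every device stores half of the data (Remark 2). Average similarity can therefore be bought with storage. This raises a question:

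*How many rounds does a given overlap of the data save, and does the reduction of $\delta$ account for the whole saving?*

**Contributions.** We answer this question up to logarithmic factors.

- We associate with each placement a number $\sigma\le1$, given by a convex program. We develop Overlap-DANE, which needs $\tilde O(\sqrt{\min\{\sigma\delta,\sigma^2L\}/\mu}\log\frac1\varepsilon)$ rounds. When $\delta>\sigma L$, this is better than the guarantee obtained from the reduced dissimilarity.
- We prove a lower bound for every placement, with no span restriction on the algorithm. Without a similarity assumption, it matches the upper bound for all edge-transitive placements. It also matches for every other placement once the copies unused by our method are discarded.
- We determine the trade-off between storage and rounds for all $\delta\le L$, provided that no device can store more than half of the data. Ramanujan placements attain it.

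Table 1 summarizes the results.

| Method | Placement | # comm rounds | Guarantee |
|---|---|---|---|
| Acc-S-DANE [6] | no overlap | $\sqrt{\delta/\mu}$ | deterministic |
| DASVRG [11], sample reuse [7] | random, independent of the data | $\sqrt{L/(m\mu)}$ | probabilistic |
| Overlap-DANE (**this work**) | any | $\sqrt{\min\{\sigma\delta,\sigma^2L\}/\mu}$ | deterministic |
| Overlap-DANE (**this work**) | Ramanujan | $\sqrt{\min\{\delta/\sqrt c,L/c\}/\mu}$ | deterministic |
| Lower bound (**this work**) | any fixed one, $m\le N/2$ | $\sqrt{\min\{\delta/\sqrt c,L/c\}/\mu}$ | randomized algorithms |

*Table 1: Leading terms, without logarithmic factors. There are $N$ functions and $n\le N$ devices. Each device stores at most $m=cN/n$ functions.*

**Related Work.** Average second-order dissimilarity is studied in [9, 12, 5, 6] and, under a cap on participation, in [21]. The lower bounds in [2, 12, 21] assume that every function has a single owner.

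The closest work on replication is by Lee et al. [11]. They give each device $m$ randomly sampled functions, obtain $\tilde O(\sqrt{L/(m\mu)})$ rounds, and prove a matching lower bound for a restricted class of methods. Jin et al. [7] show that the same samples can be reused throughout the run. These upper bounds need the placement to be independent of the functions. We study a fixed placement and arbitrary functions. In this setting the relevant parameter turns out to be $c$, which can be arbitrarily smaller than $m$.

Redundant placements, including expanders, are used in gradient coding to tolerate slow devices [19, 16]. Overlap is also a classical way to speed up domain decomposition for differential equations [20].

Our method follows Acc-S-DANE [6], which builds on [14]. Absorbing a variance term into the slack of the convexity inequality is the idea behind Katyusha [1]. Our lower bound uses chain functions [15, 2], random rotations [22, 23], smoothing [4], and a norm-dependent term in the spirit of the wall function of [3]. The vector families that hide the chain are span programs [8], and the duality that produces them resembles that of [17].

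## 2 Problem Setup and Background

We consider the problem

$$
\min_{x\in\mathbb R^d}\Bigl\{f(x):=\frac1N\sum_{j=1}^Nf_j(x)\Bigr\},\tag{1}
$$

where each $f_j$ is $L$-smooth and $\mu$-convex, that is, strongly convex with parameter $\mu\ge0$. There are $n$ devices. Device $i$ stores the functions indexed by $S_i\subsetneq[N]$, and every function is stored somewhere. We call $\mathcal S=(S_1,\dots,S_n)$ the *placement*. It is public, and complexity is measured in the worst case over the functions.

**Main objective:** We minimize the number of communication rounds needed to reach accuracy $\varepsilon$.

**Secondary objective:** We also count the local gradient steps made between two rounds.

**Notation:** We assume that (1) has a solution $x^\star$, and set $f^\star:=f(x^\star)$ and $D:=\|x^0-x^\star\|$. The symbol $\operatorname{avg}_j$ stands for $\frac1N\sum_{j=1}^N$. The orthogonal projector onto a subspace $X$ is $P_X$. The Bregman divergence of $g$ is $\beta_g(x,y):=g(x)-g(y)-\langle\nabla g(y),x-y\rangle$.

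**Definition 1 ($\delta$-SOD [9, 12, 5]).** The functions $\{f_j\}$ have *$\delta$-SOD* if, for all $x,y$,

$$
\operatorname{avg}_j\|\nabla(f-f_j)(x)-\nabla(f-f_j)(y)\|^2\le\delta^2\|x-y\|^2 .
$$

This always holds with $\delta=L$. We therefore take $0<\delta\le L$, and the case $\delta=L$ means that no similarity is assumed.

## 3 Stabilized DANE on Overlapping Data

When a function has several owners, we must decide what share of it each owner works on.

**Definition 2 (Splitting).** Let $w\in\mathbb R^{n\times N}$ satisfy $w_{ij}=0$ for $j\notin S_i$ and $\sum_iw_{ij}=1$ for all $j$. Let $p\in\mathbb R^n$ be a positive probability vector. The pair $(w,p)$ is a *$\sigma$-splitting* if

$$
\sum_{i=1}^n\frac1{p_i}\bigl(\operatorname{avg}_jw_{ij}u_j\bigr)^2\le\sigma^2\operatorname{avg}_ju_j^2\qquad\text{for all }u\in\mathbb R^N\text{ with }\sum_ju_j=0.\tag{2}
$$

We denote by $\sigma(\mathcal S)$ the infimum of such $\sigma$ over splittings with $w\ge0$, and by $\sigma_\pm(\mathcal S)$ the infimum over all splittings.

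We have $0<\sigma_\pm(\mathcal S)\le\sigma(\mathcal S)\le1$ (Appendix A). Given a splitting, define

$$
q_i:=\operatorname{avg}_jw_{ij},\qquad\varphi_i:=\operatorname{avg}_jw_{ij}f_j,\qquad h_i:=q_if-\varphi_i .
$$

Device $i$ can evaluate $\varphi_i$. Moreover, $\sum_iq_i=1$, $\sum_i\varphi_i=f$ and $\sum_ih_i=0$.

We call a splitting *balanced* if $w\ge0$ and $q_i\le2p_i$ for all $i$. When $w\ge 0$, replacing $p$ by $(p+q)/2$ at most doubles the left-hand side of (2). Hence every placement has a balanced $2\sigma(\mathcal S)$-splitting.

**Lemma 1.** *Suppose that $\{f_j\}$ have $\delta$-SOD. For any $\sigma$-splitting and all $x,y$,*

$$
\sum_i\frac1{p_i}\|\nabla h_i(x)-\nabla h_i(y)\|^2\le\sigma^2\min\Bigl\{\delta^2\|x-y\|^2,\ \operatorname{avg}_j\|\nabla f_j(x)-\nabla f_j(y)\|^2\Bigr\}.
$$

**Remark 2.** There is no analogous reduction of $\delta_{\max}$. Suppose that $|S_i|\le N/2$ for all $i$, and let $f_j(x)=\frac L2\sum_{i:\,j\notin S_i}x_i^2$ on $\mathbb R^n$. Along coordinate $i$, the function $f$ has curvature at least $L/2$, while every function stored on device $i$ has curvature zero.

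The two bounds in Lemma 1 lead to the two options of Algorithm 1. Option I is a weighted form of Acc-S-DANE. Option II moves the drift correction from the prox-center $y^r$ to the previous iterate $x^r$.

> **Algorithm 1: Overlap-DANE**
>
> **Input:** a balanced $\sigma$-splitting, $x^0=v^0\in\mathbb R^d$. Set $B_0=1$.
>
> Option I: $\lambda=4\sigma\delta$, $A_0=0$. Option II: $\lambda=3\sigma^2L$, $A_0=1/L$.
>
> **For** $r=0,1,2,\dots$
>
> 1. Find $a_{r+1}>0$ from $\lambda a_{r+1}^2=(A_r+a_{r+1})B_r$ (Option I) or $\lambda a_{r+1}^2=A_rB_r$ (Option II).
> 2. Set $A_{r+1}=A_r+a_{r+1}$, $B_{r+1}=B_r+\mu a_{r+1}$ and $\lambda_r=A_{r+1}B_r/a_{r+1}^2$.
> 3. Set $y^r=(A_rx^r+a_{r+1}v^r)/A_{r+1}$. Set $z^r=y^r$ (Option I) or $z^r=x^r$ (Option II).
> 4. On each device $i$ in parallel, compute an approximate minimizer $x_{i,r+1}$ of
> $$F_{i,r}(x):=\varphi_i(x)+\langle\nabla h_i(z^r),x\rangle+\tfrac{\lambda_rp_i}2\|x-y^r\|^2 .$$
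> 5. Set $x^{r+1}=\sum_iq_ix_{i,r+1}$ and $g^r=\sum_i\nabla\varphi_i(x_{i,r+1})$.
> 6. Set $v^{r+1}=\arg\min_x\bigl\{a_{r+1}\bigl[\langle g^r,x\rangle+\frac\mu2\|x-x^{r+1}\|^2\bigr]+\frac{B_r}2\|x-v^r\|^2\bigr\}$.

An iteration takes two rounds, one to assemble $\nabla f(z^r)$ and one to collect the local solutions. Each device exchanges $O(1)$ vectors.

**Theorem 3.** *Consider Algorithm 1. Let each $f_j$ be $\mu$-convex and $L$-smooth, and let $\{f_j\}$ have $\delta$-SOD. Suppose that, for all $r\ge0$,*

$$
\sum_i\frac1{p_i}\|\nabla F_{i,r}(x_{i,r+1})\|^2\le\frac{\lambda_r^2}4\sum_ip_i\|x_{i,r+1}-y^r\|^2.\tag{3}
$$

*Let $r_0=0$ for Option I and $r_0=\lceil\log_2\log_2(2+\sigma^{-2})\rceil$ for Option II. Then, for all integers $k\ge1$ and $l\ge0$,*

$$
f(x^{r_0+k+l})-f^\star\le\frac{9\lambda D^2}{k^2}\Bigl(1+\sqrt{\mu/\lambda}\Bigr)^{-l}.
$$

Option II works with a parameter $\lambda$ that can be far below the dissimilarity $\sigma\delta$ of the devices. The reason is that the accelerated analysis normally discards the gap between $f(x^r)$ and the current linear model. When the correction is computed at $x^r$, this gap pays for the error of the correction.

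**Corollary 4.** *Let $\sigma=\sigma(\mathcal S)$ and $\Lambda=\min\{\sigma\delta,\sigma^2L\}$. With the better of its two options, Algorithm 1 reaches accuracy $\varepsilon$ in*

$$
O\Bigl(\min\Bigl\{\sqrt{1+\tfrac\Lambda\mu}\,\log\bigl(2+\tfrac{\mu D^2}\varepsilon\bigr),\ \sqrt{\tfrac{\Lambda D^2}\varepsilon}\Bigr\}+\log\log\tfrac4\sigma\Bigr)
$$

*rounds. To ensure (3), each device needs $O(\sqrt{L/\Lambda})$ evaluations of $\nabla\varphi_i$ per iteration.*

## 4 Lower Bound

We allow a much larger class of algorithms than Algorithm 1 belongs to.

**Definition 3 ($(R,Q)$-Algorithm).** The algorithm has shared randomness and runs for $R$ rounds. In each round, every device $i$ makes at most $Q$ adaptive queries. A query consists of an arbitrary $y\in\mathbb R^d$ and numbers $t_j\ge0$, $j\in S_i$. The oracle returns the *response point*

$$
x=\arg\min_{x'}\Bigl\{\sum_{j\in S_i}t_jf_j(x')+\tfrac12\|x'-y\|^2\Bigr\},
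$$

together with $f_j(x)$ and $\nabla f_j(x)$ for all $j\in S_i$. At the end of a round, all devices share everything they have seen. The output $\hat x$ is any measurable function of the final transcript and the randomness.

Taking $t=0$ gives an ordinary gradient query. In this section $x^0=0$.

Classical constructions stop a device at a link of the chain that it does not store. With overlapping data, a device may store a part of every link. We hide the direction of a link by sharing it among the functions.

**Definition 4 (Sharing).** Let $1\le\nu\le\tau$. A *$(\tau,\nu)$-sharing* for $\mathcal S$ is a family of vectors $b_1,\dots,b_N$ in a Euclidean space such that $e:=\operatorname{avg}_jb_j$ is a unit vector and

$$
\operatorname{avg}_j\|b_j\|^2\le\tau^2,\qquad\operatorname{avg}_jb_jb_j^\top\preceq\nu^2I,\qquad\|P_{W_i}e\|^2\le\tfrac12\ \text{ for all }i,
$$

where $W_i:=\operatorname{span}\{b_j:j\in S_i\}$.

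**Theorem 5.** *Suppose that $\mathcal S$ has a $(\tau,\nu)$-sharing. Let $\mu>0$ and $\Lambda\le\min\{L/\tau^2,\ \delta/(\tau\nu)\}$, and assume that $\kappa:=\Lambda/\mu\ge2^{20}$. For all $R,Q\ge1$, there is a dimension $d$ with the following property. For every $(R,Q)$-algorithm, there are $\mu$-convex, $L$-smooth functions $f_j\colon\mathbb R^d\to\mathbb R$ with $\delta$-SOD and $D>0$ such that, with probability at least $1/3$,*

$$
f(\hat x)-f^\star\ge\frac{\mu D^2}8\exp\Bigl(-\frac{96R\log_2\kappa}{\sqrt\kappa}\Bigr).
$$

Consequently, reaching accuracy $\varepsilon$ with probability greater than $2/3$ requires

$$
R=\Omega\Bigl(\frac{\sqrt{\Lambda/\mu}}{\log(\Lambda/\mu)}\,\log\frac{\mu D^2}{8\varepsilon}\Bigr)\tag{4}
$$

rounds. For general convex functions, the choice $\mu=\Lambda/(2^{10}R\log_2(2R))^2$ gives an error of $\Omega(\Lambda D^2/(R\log 2R)^2)$.

The hard instance passes a signal along the vectors $1,e,e^{\otimes2},\dots,e^{\otimes k}$. Device $i$ can follow it only inside the spaces $W_i^{\otimes t}$, so its correlation with the last vector is at most $2^{-k/2}$. For $k=O(\log\kappa)$, this is too small to activate the constraint that reveals the next block of variables. Each block therefore costs one round.

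**Lemma 6.**

1. *Every placement has a $(\tau,\tau)$-sharing with $\tau^2=2/\sigma_\pm(\mathcal S)^2$.*
2. *Suppose that $|S_i|\le m\le N/2$ for an integer $m$ and all $i$, and let $c=nm/N$. Then $\mathcal S$ has a $(\sqrt{3c},1)$-sharing.*

The first part gives a lower bound in terms of $\sigma_\pm$, while Corollary 4 uses $\sigma$. The next lemma identifies cases in which they agree. We call $\mathcal S$ *edge-transitive* if no $S_i$ is empty and the relabelings of devices and functions that preserve $\mathcal S$ act transitively on the pairs $(i,j)$ with $j\in S_i$.

**Lemma 7.**

1. *If $\mathcal S$ is edge-transitive, then $\sigma(\mathcal S)=\sigma_\pm(\mathcal S)=s_2/s_1$, where $s_1\ge s_2\ge\dots$ are the singular values of its incidence matrix.*
2. *Every placement $\mathcal S$ contains a placement $\mathcal S'$, with $S_i'\subseteq S_i$, such that $\sigma(\mathcal S)=\sigma(\mathcal S')=\sigma_\pm(\mathcal S')$. One can take the support of an optimal nonnegative $w$.*

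Combining Corollary 4, Theorem 5 and Lemma 6(1) gives the following.

**Corollary 8.** *Let $\delta=L$ and $\sigma(\mathcal S)=\sigma_\pm(\mathcal S)=\sigma$, and suppose that $\sigma^2L\ge2^{21}\mu>0$. For $\varepsilon\le\mu D^2/16$, the optimal number of rounds is of order*

$$
\sigma\sqrt{L/\mu}\,\log(\mu D^2/\varepsilon),
$$

*up to a factor $\log(\sigma^2L/\mu)$ and an additive term $\log\log(4/\sigma)$.*

The structure of the overlap matters as much as its amount. If equal disjoint groups of functions are each copied to $c$ devices, then $\sigma=1$, and the copies save at most a logarithmic factor. If the devices store all $s$-element subsets of $[N]$, the variance formula for sampling without replacement gives $\sigma^2=\frac{N-s}{s(N-1)}$. In particular, when each of $N$ devices lacks one function, the saving is a factor of $N-1$, up to logarithms.

## 5 Optimal Placement under a Storage Budget

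We now choose the placement, and allow any level of similarity.

**Theorem 9.** *Let $n$ divide $N$, let $1\le c\le n/2$ be an integer, and let each device store at most $m=cN/n$ functions. Define*

$$
\Lambda_c:=\min\{\delta/\sqrt c,\ L/c\}.
$$

1. *There is a placement on which Algorithm 1 reaches accuracy $\varepsilon$ in $O\bigl(\sqrt{1+\Lambda_c/\mu}\,\log(2+\mu D^2/\varepsilon)+\log\log(4c)\bigr)$ rounds. For $\mu=0$, the first term is replaced by $\sqrt{\Lambda_cD^2/\varepsilon}$.*
2. *For every placement, the lower bound (4) holds with $\Lambda=\Lambda_c/3$, provided that $\Lambda\ge2^{20}\mu>0$. For $\mu=0$, the worst-case error after $R$ rounds is $\Omega(\Lambda_cD^2/(R\log2R)^2)$.*

This answers the question from the introduction. For $c\le(L/\delta)^2$, the reduction of $\delta$ accounts for the whole saving, and Acc-S-DANE on a Ramanujan placement is optimal up to a logarithmic factor. For larger $c$, replication saves more than the reduced $\delta$ predicts, and Option II attains this saving.

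## 6 Conclusion

We have determined, up to logarithmic factors, how many communication rounds can be saved by replicating arbitrary convex data. The upper bound requires only a small change to Acc-S-DANE. Its cost is that a local gradient involves $c$ times more functions.

Several gaps remain. The lower bound loses a factor $\log(\Lambda/\mu)$ and needs a large dimension. When $\sigma_\pm(\mathcal S)<\sigma(\mathcal S)$, we do not know whether the copies unused by our method can help. For $\delta\ll L$, we have proved tightness for the best placement but not for each individual placement. We have not evaluated the method experimentally.

# Appendix

## A Technical Preliminaries

### A.1 Basic Facts

We use three published results.

- **(F1)** [15, Theorem 2.1.5]. If $g$ is convex and $L$-smooth, then $\|\nabla g(x)-\nabla g(y)\|^2\le2L\beta_g(x,y)$.
- **(F2)** [10, Theorem 2]. Let $g$ be convex and $L'$-smooth, with a minimizer $x_g$. There is a first-order method that, started from $y$, finds a point $x$ with $\|\nabla g(x)\|=O(L'\|y-x_g\|/K^2)$ after $K$ gradient evaluations.
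- **(F3)** [13]. For all $n$ and $c\ge3$, there is a sum $\mathbf A$ of $c$ permutation matrices of size $n$ such that $\|\mathbf Au\|\le2\sqrt{c-1}\,\|u\|$ whenever $u\perp\mathbf 1$.

### A.2 Properties of Splittings

For $w\ge0$, Jensen's inequality gives $(\operatorname{avg}_jw_{ij}u_j)^2\le q_i\operatorname{avg}_jw_{ij}u_j^2$. Letting $p\to q$ shows that $\sigma(\mathcal S)\le1$.

Every splitting has an entry $w_{ij}\ge1/n$, and the same row has an entry $w_{ij'}=0$. Testing (2) with $u_j=1$, $u_{j'}=-1$ and all other entries zero gives $\sigma_\pm(\mathcal S)^2\ge1/(2n^2N)>0$.

**Proof of Lemma 1.** Let $u_j=\nabla f_j(x)-\nabla f_j(y)$ and $\bar u=\operatorname{avg}_ju_j$. Then

$$
\nabla h_i(x)-\nabla h_i(y)=-\operatorname{avg}_jw_{ij}(u_j-\bar u).
$$

Applying (2) to each coordinate bounds the left-hand side of the lemma by $\sigma^2\operatorname{avg}_j\|u_j-\bar u\|^2$. The last average is at most $\delta^2\|x-y\|^2$ by Definition 1. It is also at most $\operatorname{avg}_j\|u_j\|^2$. ∎

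## B Proofs for Overlap-DANE (Algorithm 1)

### B.1 One-Step Recurrence

**Lemma 10.** *In the setting of Theorem 3, the quantity $A_r[f(x^r)-f^\star]+\frac{B_r}2\|v^r-x^\star\|^2$ is nonincreasing in $r$.*

*Proof.* Fix $r$ and write $x_i=x_{i,r+1}$, $x^+=x^{r+1}$, $a=a_{r+1}$, $g=g^r$ and $d_i=y^r-x_i$. The affine function

$$
\ell(x):=\sum_i\bigl[\varphi_i(x_i)+\langle\nabla\varphi_i(x_i),x-x_i\rangle\bigr]
$$

has gradient $g$. Define the nonnegative quantities

$$
\Gamma_1:=f(x^r)-\ell(x^r)=\sum_i\beta_{\varphi_i}(x^r,x_i),\qquad\Gamma_2:=\sum_i\beta_{\varphi_i}(x_i,x^+),
$$

$$
V:=\sum_ip_i\|d_i\|^2,\qquad\Delta:=\sum_i\frac1{p_i}\|\nabla h_i(x^+)-\nabla h_i(z^r)\|^2 .
$$

We first show that

$$
\ell(y^r)-\frac{\|g\|^2}{2\lambda_r}-f(x^+)\ge-\frac{A_r}{A_{r+1}}\Gamma_1.\tag{B.1}
$$

Since $\nabla\varphi_i=q_i\nabla f-\nabla h_i$, $\sum_iq_i(x_i-x^+)=0$ and $\sum_i\nabla h_i=0$, we have

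$$
\sum_i\langle\nabla\varphi_i(x^+),x_i-x^+\rangle=\sum_i\langle\nabla h_i(x^+),d_i\rangle .
$$

Therefore

$$
\ell(y^r)=f(x^+)+\Gamma_2+\sum_i\langle\nabla\varphi_i(x_i)+\nabla h_i(x^+),d_i\rangle .
$$

Let $g_i:=\nabla\varphi_i(x_i)+\nabla h_i(z^r)=\lambda_rp_id_i+\nabla F_{i,r}(x_i)$. Then $\sum_ig_i=g$, so $\|g\|^2\le\sum_i\|g_i\|^2/p_i$. By (3),

$$
\sum_i\Bigl[\langle g_i,d_i\rangle-\frac{\|g_i\|^2}{2\lambda_rp_i}\Bigr]=\frac{\lambda_rV}2-\sum_i\frac{\|\nabla F_{i,r}(x_i)\|^2}{2\lambda_rp_i}\ge\frac{3\lambda_rV}8 .
$$

Together with the Cauchy–Schwarz inequality, this gives

$$
\ell(y^r)-\frac{\|g\|^2}{2\lambda_r}-f(x^+)\ge\Gamma_2+\frac{3\lambda_rV}8-\sqrt{\Delta V}.\tag{B.2}
$$

*Option I.* We have $\|x^+-y^r\|^2\le\sum_iq_i\|d_i\|^2\le2V$. Lemma 1 gives $\sqrt{\Delta V}\le\sqrt2\,\sigma\delta V$. Since $\lambda_r=4\sigma\delta$, the right-hand side of (B.2) is nonnegative, and (B.1) follows.

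*Option II.* By Lemma 1, the relations $w\ge0$ and $\sum_iw_{ij}=1$, and (F1),

$$
\begin{aligned}
\Delta&\le\sigma^2\operatorname{avg}_j\|\nabla f_j(x^+)-\nabla f_j(x^r)\|^2\\
&\le2\sigma^2\sum_i\operatorname{avg}_jw_{ij}\bigl(\|\nabla f_j(x^r)-\nabla f_j(x_i)\|^2+\|\nabla f_j(x_i)-\nabla f_j(x^+)\|^2\bigr)\\
&\le4\sigma^2L(\Gamma_1+\Gamma_2).
\end{aligned}
$$

Minimizing over $V$ and using $\lambda=3\sigma^2L$, we obtain

$$
\frac{3\lambda_rV}8-\sqrt{\Delta V}\ge-\frac{2\Delta}{3\lambda_r}\ge-\frac\lambda{\lambda_r}(\Gamma_1+\Gamma_2).
$$

In this option $\lambda/\lambda_r=A_r/A_{r+1}\le1$, so (B.1) follows from (B.2).

It remains to combine (B.1) with the update of $v^r$. Each $\varphi_i$ is $q_i\mu$-convex, so Jensen's inequality gives $f^\star\ge\ell(x^\star)+\frac\mu2\|x^\star-x^+\|^2$. The objective in step 6 is $B_{r+1}$-convex. Hence

$$
\begin{aligned}
af^\star+\frac{B_r}2\|v^r-x^\star\|^2&\ge a\ell(v^{r+1})+\frac{B_r}2\|v^{r+1}-v^r\|^2+\frac{B_{r+1}}2\|v^{r+1}-x^\star\|^2\\
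&\ge a\ell(v^r)-\frac{a^2\|g\|^2}{2B_r}+\frac{B_{r+1}}2\|v^{r+1}-x^\star\|^2 .
\end{aligned}
$$

Add the identity $A_rf(x^r)=A_r\ell(x^r)+A_r\Gamma_1$. Since $a^2/B_r=A_{r+1}/\lambda_r$, the right-hand side becomes

$$
A_{r+1}\Bigl[\ell(y^r)-\frac{\|g\|^2}{2\lambda_r}\Bigr]+A_r\Gamma_1+\frac{B_{r+1}}2\|v^{r+1}-x^\star\|^2 .
$$

Applying (B.1) and subtracting $A_{r+1}f^\star$ from both sides proves the lemma. ∎

### B.2 Convergence Rate (Proof of Theorem 3)

In both options, $A_0[f(x^0)-f^\star]\le D^2/2$. Lemma 10 therefore gives $f(x^r)-f^\star\le D^2/A_r$.

Since $\mu A_0\le1$, we have $B_r=1+\mu(A_r-A_0)\ge\max\{1,\mu A_r\}$. Both options satisfy $\lambda a_{r+1}^2\ge A_rB_r$, and so

$$
A_{r+1}\ge\bigl(1+\sqrt{\mu/\lambda}\bigr)A_r .
$$

It remains to prove that $A_{r_0+k}\ge k^2/(9\lambda)$.

For Option I, $\lambda a_{r+1}^2\ge A_{r+1}$. Hence $\sqrt{A_{r+1}}-\sqrt{A_r}\ge a_{r+1}/(2\sqrt{A_{r+1}})\ge1/(2\sqrt\lambda)$, which suffices.

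For Option II, let $t_r=\lambda A_r$. Then $t_0=3\sigma^2$ and $t_{r+1}\ge t_r+\sqrt{t_r}$. In particular, $t_r\ge t_0^{2^{-r}}$, so $t_{r_0}\ge1/2$. For $t\ge1/2$ we have $t+\sqrt t\ge(\sqrt t+1/3)^2$. Thus $\sqrt{t_{r_0+k}}\ge k/3$. ∎

**Proof of Corollary 4.** Use a balanced $2\sigma(\mathcal S)$-splitting and the option with the smaller $\lambda$. Then $\Lambda\le\lambda\le12\Lambda$. For the first term of the minimum, apply Theorem 3 with $k=\lceil3\sqrt{\lambda/\mu}\rceil$ and $l=\lceil(1+\sqrt{\lambda/\mu})\ln(2+\mu D^2/\varepsilon)\rceil$. For the second, take $l=0$ and $k=\lceil3\sqrt{\lambda D^2/\varepsilon}\rceil$.

The function $g=F_{i,r}/p_i$ is $\lambda_r$-convex and $(2L+\lambda_r)$-smooth, and $\lambda_r\ge\Lambda$. By (F2), $O(\sqrt{L/\Lambda})$ evaluations give a point $x$ with $\|\nabla g(x)\|\le\frac{\lambda_r}3\|y^r-x_g\|$. Strong convexity then yields

$$
\|x-y^r\|\ge\|y^r-x_g\|-\|\nabla g(x)\|/\lambda_r\ge\tfrac23\|y^r-x_g\|.
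$$

Hence $\|\nabla g(x)\|\le\frac{\lambda_r}2\|x-y^r\|$ on every device, which implies (3). ∎

## C Proofs for the Lower Bound (Theorem 5)

We first build an instance in which each device is confined to a subspace. We then make this confinement stable under small perturbations and apply a random rotation. Set

$$
\alpha:=\frac\Lambda{16},\qquad k:=\Bigl\lceil2\log_2\frac\alpha\mu\Bigr\rceil,\qquad\vartheta:=3(k+1)\sqrt{\frac\mu\alpha},\qquad\rho:=1-\vartheta .
$$

Since $k+1\le2\log_2\kappa$ and $\kappa\ge2^{20}$, we have

$$
\vartheta\le\frac{24\log_2\kappa}{\sqrt\kappa}\le\frac12.\tag{C.1}
$$

### C.1 One Block

Let $E$ be the space of the sharing, with the convention $E^{\otimes0}=\mathbb R$. Define

$$
H:=\bigoplus_{t=0}^kE^{\otimes t},\qquad H':=\bigoplus_{t=0}^{k-1}E^{\otimes t},\qquad e_t:=e^{\otimes t}.
$$

The vectors $e_0,\dots,e_k$ are orthonormal in $H$. Define $C\colon H\to H'\otimes E$ by

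$$
C\xi:=(\xi_t-\xi_{t-1}\otimes e)_{t=1}^k ,
$$

so that $\|C\|\le2$. Let $\hat b_j:=b_j/\|b_j\|$, with $\hat b_j:=0$ if $b_j=0$, and let $\pi_j:=\min\{1,\|b_j\|/\tau\}$. Put

$$
C_j:=(I\otimes\hat b_j^\top)C\colon H\to H',\qquad M:=\mu I+\alpha\tau^2\operatorname{avg}_j\pi_jC_j^\top C_j,\qquad G:=M^{-1}+\alpha^{-1}I .
$$

We write $\|\xi\|_G^2=\langle G\xi,\xi\rangle$ and $s:=e_0-\rho e_k$.

**Lemma 11.** *Both $\langle e_k-\rho e_0,Gs\rangle$ and $\langle e_k,Gs\rangle$ are at least $2^{-k/2}\|Gs\|$.*

*Proof.* Let $e_\pm:=e_0\pm e_k$ and $\bar e:=\sum_{t<k}e_t\in H'$. By telescoping and the identity $e=\operatorname{avg}_jb_j$,

$$
-\langle\xi,e_-\rangle=\langle C\xi,\bar e\otimes e\rangle=\operatorname{avg}_j\|b_j\|\,\langle C_j\xi,\bar e\rangle .
$$

Omitting the terms with $b_j=0$, we have $\operatorname{avg}_j\|b_j\|^2/\pi_j\le\operatorname{avg}_j(\|b_j\|^2+\tau\|b_j\|)\le2\tau^2$. Since $\|\bar e\|^2=k$, the Cauchy–Schwarz inequality gives

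$$
\langle\xi,e_-\rangle^2\le2k\tau^2\operatorname{avg}_j\pi_j\|C_j\xi\|^2\le\frac{2k}\alpha\langle M\xi,\xi\rangle .
$$

Hence $\langle M^{-1}e_-,e_-\rangle\le2k/\alpha$ and $\|e_-\|_G^2\le2(k+1)/\alpha$.

The vector $\tilde e:=\sum_{t\le k}e_t$ satisfies $C\tilde e=0$. Therefore

$$
\|e_+\|_G^2\ge\frac{\langle e_+,\tilde e\rangle^2}{\langle M\tilde e,\tilde e\rangle}=\frac4{\mu(k+1)} .
$$

It follows that

$$
\vartheta^2\|e_+\|_G^2\ge\frac{36(k+1)}\alpha,\qquad\|e_-\|_G\le\frac\vartheta4\|e_+\|_G .
$$

Now $2s=\vartheta e_++(1+\rho)e_-$, $\ 2(e_k-\rho e_0)=\vartheta e_+-(1+\rho)e_-$ and $2e_k=e_+-e_-$. Using $\vartheta\le1/2$, we get

$$
4\langle e_k-\rho e_0,Gs\rangle=\vartheta^2\|e_+\|_G^2-(1+\rho)^2\|e_-\|_G^2\ge\tfrac34\vartheta^2\|e_+\|_G^2,
$$

$$
4\langle e_k,Gs\rangle\ge\vartheta\|e_+\|_G^2-2\|e_+\|_G\|e_-\|_G-2\|e_-\|_G^2\ge\tfrac38\vartheta\|e_+\|_G^2\ge\tfrac34\vartheta^2\|e_+\|_G^2 .
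$$

Both inner products are thus at least $6/\alpha$. On the other hand, $\|Gs\|\le2\sqrt2/\mu$ and $2^{-k/2}\le\mu/\alpha$. ∎

### C.2 The Chain of Blocks

Let $T:=2R$ and $\mathcal H:=H^T$. We write $\xi=(\xi^1,\dots,\xi^T)$, denote by $e_t^r$ the copy of $e_t$ in block $r$, and let $C_j$ and $M$ act blockwise. Define

$$
\xi_\circ:=(\rho^rM^{-1}s)_{r=1}^T,\qquad\bar\xi:=(\rho^rGs)_{r=1}^T,
$$

$$
\mathbf n_0:=-e_0^1,\qquad\mathbf n_r:=e_k^r-e_0^{r+1}\quad(1\le r<T),\qquad\mathbf n_T:=e_k^T .
$$

Let $\gamma_r:=\langle\mathbf n_r,\bar\xi\rangle$ and

$$
K:=\bigl\{\xi:\ \langle\mathbf n_r,\xi\rangle\le\gamma_r\ \ (0\le r\le T),\quad\|\xi^r\|\le\|\bar\xi^r\|\ \ (1\le r\le T)\bigr\}.
$$

By Lemma 11,

$$
\gamma_r\ge2^{-k/2}\|\bar\xi^r\|\ge0\qquad(1\le r\le T).\tag{C.2}
$$

For $r\in[R]$ and $i\in[n]$, let $X_{r,i}\subseteq\mathcal H$ consist of the vectors whose first $r-1$ blocks are arbitrary, whose block $r$ lies in $\bigoplus_tW_i^{\otimes t}$, and whose later blocks vanish. Define $X'_{r,i}\subseteq(H')^T$ in the same way.

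**Lemma 12.**

1. *The point $\xi_\circ$ minimizes $f_\circ(\xi):=\frac12\langle M\xi,\xi\rangle+\frac\alpha2\operatorname{dist}^2(\xi,K)$.*
2. *$P_{X_{r,i}}K\subseteq K$.*
3. *If $j\in S_i$, then $C_jP_{X_{r,i}}=P_{X'_{r,i}}C_j$.*

*Proof.* (1) We have

$$
\xi_\circ-\bar\xi=-\frac1\alpha(\rho^rs)_{r=1}^T=\frac1\alpha\sum_{r=0}^T\rho^{r+1}\mathbf n_r .
$$

The point $\bar\xi$ belongs to $K$, and all linear constraints are tight there. So $\bar\xi$ is the projection of $\xi_\circ$ onto $K$, and $\nabla f_\circ(\xi_\circ)=M\xi_\circ+\alpha(\xi_\circ-\bar\xi)=0$.

(2) Let $\xi\in K$. The projection does not increase the norm of any block. It preserves the first $r-1$ blocks and the coordinate along $e_0^r$, so the linear constraints with index below $r$ still hold. Those with index above $r$ become $0\le\gamma_{r'}$, which is true by (C.2). For the remaining constraint, Definition 4 and (C.2) give

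$$
\langle\mathbf n_r,P_{X_{r,i}}\xi\rangle=\langle(P_{W_i}e)^{\otimes k},\xi_k^r\rangle\le2^{-k/2}\|\bar\xi^r\|\le\gamma_r .
$$

(3) Within one block, $(C_j\xi)_{t-1}=(I\otimes\hat b_j^\top)\xi_t-\langle\hat b_j,e\rangle\xi_{t-1}$. Since $\hat b_j\in W_i$, we have $(I\otimes\hat b_j^\top)P_{W_i}^{\otimes t}=P_{W_i}^{\otimes(t-1)}(I\otimes\hat b_j^\top)$. This proves the identity on block $r$. On the other blocks, the two projectors are both the identity or both zero. ∎

### C.3 Flattening near Subspaces

The projectors onto the spaces $X_{r,i}$ need not commute, so we cannot use coordinatewise truncation. The following lemma replaces it.

**Lemma 13.** *Let $K$ be a nonempty closed convex subset of a Euclidean space $\mathcal H$. Let $\mathcal X$ be a finite family of subspaces with $P_XK\subseteq K$ for all $X\in\mathcal X$, and let $\epsilon_0\in(0,1]$. There is $\eta>0$ such that, for every $d'$, some convex $1$-smooth function $\Phi\colon\mathcal H\times\mathbb R^{d'}\to\mathbb R$ satisfies:*

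*(a) $\ 0\le\Phi(\xi,y)-\frac14\operatorname{dist}^2(\xi,K)\le\frac{\epsilon_0}2\bigl[(\|\xi\|+\operatorname{dist}(\xi,K))^2+\|y\|^2\bigr]$;*

*(b) $\ \Phi(\xi,y)=\Phi(P_X\xi,y)$ whenever $X\in\mathcal X$ and $\operatorname{dist}(\xi,X)<\eta\|y\|$.*

*Proof.* Let $\mathcal V$ consist of $\mathcal H$ and all intersections of members of $\mathcal X$. Write $d_V(\xi)=\operatorname{dist}(\xi,V)$. The function

$$
\psi(\xi):=\tfrac12\operatorname{dist}^2(\xi,K)+\tfrac{\epsilon_0}2\|\xi\|^2
$$

is $\epsilon_0$-convex and $2$-smooth.

If $\xi\in X\in\mathcal X$, then the projection of $\xi$ onto $K$ lies in $X$, because otherwise $P_X$ would map it to a closer point of $K$. Hence $\nabla\psi(V)\subseteq V$ for every $V\in\mathcal V$. In particular, $\nabla\psi(P_V\xi)\perp\xi-P_V\xi$, which gives

$$
\tfrac{\epsilon_0}2d_V^2(\xi)\le\psi(\xi)-\psi(P_V\xi)\le d_V^2(\xi).\tag{C.3}
$$

There is a constant $c_0$ such that $d_{V\cap X}^2\le c_0(d_V^2+d_X^2)$ for all $V\in\mathcal V$ and $X\in\mathcal X$. Indeed, both sides are nonnegative quadratic forms with the same kernel, and there are finitely many pairs. Choose $\omega\in(0,1)$ with $\frac{\epsilon_0}2(\omega^{-1}-1)>2c_0$, and set $\eta:=\frac12\omega^{(\dim\mathcal H)/2}$. Define

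$$
\Phi_0(\xi,y):=\max_{V\in\mathcal V}\Bigl\{\psi(P_V\xi)+\frac{\epsilon_0}2\omega^{\dim V}\|y\|^2\Bigr\}.
$$

Let $\Phi_X\le\Phi_0$ be the same maximum restricted to $V\subseteq X$. It depends only on $(P_X\xi,y)$. We claim that

$$
\Phi_0(\xi,y)=\Phi_X(\xi,y)\qquad\text{if }d_X(\xi)<2\eta\|y\|.\tag{C.4}
$$

Suppose that the maximum in $\Phi_0$ is attained at some $V\not\subseteq X$, and let $l=\dim V$. Comparing with the term of $\mathcal H$ and using (C.3), we get $d_V^2(\xi)\le\omega^l\|y\|^2$. By assumption, $d_X^2(\xi)\le\omega^l\|y\|^2$ and $y\ne0$. Since $\dim(V\cap X)\le l-1$, the term of $V\cap X$ is at least

$$
\psi(\xi)-2c_0\omega^l\|y\|^2+\frac{\epsilon_0}2\omega^{l-1}\|y\|^2>\psi(\xi)+\frac{\epsilon_0}2\omega^l\|y\|^2 .
$$

This exceeds the term of $V$, a contradiction. So (C.4) holds.

Let $\Phi$ be the Moreau envelope of $\Phi_0$, that is, its infimal convolution with $\frac12\|\cdot\|^2$ in both variables. It is convex and $1$-smooth. By (C.3),

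$$
\tfrac12\operatorname{dist}^2(\xi,K)\le\Phi_0(\xi,y)\le\psi(\xi)+\tfrac{\epsilon_0}2\|y\|^2 .
$$

The envelope of the left-hand side is $\frac14\operatorname{dist}^2(\xi,K)$, which gives the lower bound in (a). For the upper bound, test the infimum at $(\xi',y)$, where $\xi'$ is the midpoint of $\xi$ and its projection onto $K$.

To prove (b), let $d_X(\xi)<\eta\|y\|$, and let $(\xi',y')$ be the proximal point of $\Phi_X$ at $(\xi,y)$. The subdifferential of $\Phi_X$ is the convex hull of the gradients of its active terms. Hence $\xi-\xi'\in X$ and $y-y'=\theta y'$ for some $\theta\in[0,1]$. It follows that

$$
d_X(\xi')=d_X(\xi)<\eta\|y\|\le2\eta\|y'\|.
$$

By (C.4), $\Phi_0$ and $\Phi_X$ agree at $(\xi',y')$. As $\Phi_0\ge\Phi_X$ everywhere, their envelopes agree at $(\xi,y)$. The same argument applies at $(P_X\xi,y)$, and the envelope of $\Phi_X$ takes equal values at these two points. ∎

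### C.4 Random Rotation (Proof of Theorem 5)

**The functions.** Fix $\epsilon_0\in(0,\nu/\tau]$, to be chosen below. Let $\Phi$ be given by Lemma 13 for $K$ and the family $\{X_{r,i}\}$; this is allowed by Lemma 12(2). Let $\Psi$ be given by the same lemma for the set $\{0\}\subset(H')^T$ and the family $\{X'_{r,i}\}$. Take $d'=d+1$, and let $\eta$ be the smaller of the two constants. It does not depend on $d$.

For $\xi\in\mathcal H$ and $x\in\mathbb R^d$, put $y(x):=\epsilon_0(x,1)$ and

$$
\mathcal F_j(\xi,x):=2\alpha\tau^2\pi_j\Psi\bigl(C_j\xi,y(x)\bigr)+2\alpha\Phi\bigl(\xi,y(x)\bigr)+\frac\mu2\|x\|^2 .
$$

For a linear isometry $U\colon\mathcal H\to\mathbb R^d$, define $f_j(x):=\mathcal F_j(U^\top x,x)$.

**Convexity, smoothness and similarity.** Each $f_j$ is $\mu$-convex. The arguments of $\Psi$ and $\Phi$ are affine in $x$, and their linear parts have squared norms at most $5$ and $2$, respectively. The smoothness constant of $f_j$ is therefore at most

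$$
10\alpha\tau^2+4\alpha+\mu\le\tfrac{14}{16}L+\mu\le L .
$$

Only the first term of $\mathcal F_j$ depends on $j$. Let $v=x-x'$. Bounding the variance by the second moment, the left-hand side in Definition 1 at the points $x,x'$ is at most

$$
5(2\alpha\tau^2)^2\operatorname{avg}_j\pi_j^2\bigl(\|C_jU^\top v\|^2+\epsilon_0^2\|v\|^2\bigr).
$$

We have $\operatorname{avg}_j\pi_j^2\hat b_j\hat b_j^\top\preceq(\nu/\tau)^2I$, $\|C\|\le2$ and $\epsilon_0\le\nu/\tau$. The last display is thus at most $100\alpha^2\tau^2\nu^2\|v\|^2\le\delta^2\|v\|^2$.

**The minimizer.** By Lemma 12(1), the $\mu$-convex function

$$
\tilde f(x):=f_\circ(U^\top x)+\frac\mu2\bigl(\|x\|^2-\|U^\top x\|^2\bigr)
$$

is minimized at $U\xi_\circ$. By Lemma 13(a), $f\ge\tilde f$ and $f(U\xi_\circ)\le\tilde f(U\xi_\circ)+c_1\epsilon_0$, where $c_1$ does not depend on $\epsilon_0$, $d$ or $U$. Hence

$$
\frac\mu2\|x^\star-U\xi_\circ\|^2\le\tilde f(x^\star)-\tilde f(U\xi_\circ)\le c_1\epsilon_0 .
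$$

We choose $\epsilon_0$, independently of $d$ and $U$, so small that

$$
\|x^\star-U\xi_\circ\|\le\tfrac1{10}\rho^R\|\xi_\circ\|.\tag{C.5}
$$

In particular, $0.9\|\xi_\circ\|\le D\le1.1\|\xi_\circ\|$, so $D>0$.

**One block per round.** Let $j\in S_i$. Lemma 12(3) gives $\operatorname{dist}(C_j\xi,X'_{r,i})\le2\operatorname{dist}(\xi,X_{r,i})$. By Lemmas 12(3) and 13(b), $f_j$ coincides with the convex function

$$
f_j^{r,i}(x):=\mathcal F_j(P_{X_{r,i}}U^\top x,\ x)
$$

on the open set

$$
O_{r,i}:=\Bigl\{x:\ \operatorname{dist}(U^\top x,X_{r,i})<\tfrac12\eta\epsilon_0\sqrt{1+\|x\|^2}\Bigr\}.
$$

The function $f_j^{r,i}$ depends on $U$ only through the restriction $U|_{X_{r,i}}$.

Draw $U$ uniformly at random. Consider the *auxiliary run* of the algorithm, in which the queries of device $i$ in round $r$ are answered using $f_j^{r,i}$ in place of $f_j$. All subspaces used in earlier rounds are contained in $X_{r,i}$. Hence every response point $x$ of device $i$ in round $r$ is determined by $U|_{X_{r,i}}$ and the randomness of the algorithm.

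Condition on these. Then $U$ maps $X_{r,i}^\perp$ uniformly into $(UX_{r,i})^\perp$, and so

$$
\mathbb E\operatorname{dist}^2(U^\top x,X_{r,i})\le\frac{\dim\mathcal H}d\|x\|^2 .
$$

By Markov's inequality, $x\notin O_{r,i}$ has probability at most $4\dim\mathcal H/(d\eta^2\epsilon_0^2)$. Take $d\ge24nRQ\dim\mathcal H/(\eta\epsilon_0)^2$. With probability at least $5/6$, all response points of the auxiliary run then lie in their sets $O_{r,i}$.

On this event, the true and auxiliary proximal objectives of each query agree in a neighborhood of the auxiliary response point. Both are strongly convex, so they have the same minimizer. The returned values and gradients also agree. By induction over the queries, the true run coincides with the auxiliary run.

**The output.** Let $\xi_{\rm tail}$ be the part of $\xi_\circ$ in blocks $R+1,\dots,2R$. The blocks decay geometrically, so

$$
\|\xi_{\rm tail}\|^2=\frac{\rho^{2R}}{1+\rho^{2R}}\|\xi_\circ\|^2\ge\frac{\rho^{2R}}2\|\xi_\circ\|^2 .
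$$

Changing the sign of $U$ on the last $R$ blocks preserves both the law of $U$ and the auxiliary output. This output therefore has a nonpositive inner product with $U\xi_{\rm tail}$ with probability at least $1/2$. Consequently, with probability at least $1/3$, the true output satisfies

$$
\|\hat x-U\xi_\circ\|\ge\frac{\langle U\xi_\circ-\hat x,U\xi_{\rm tail}\rangle}{\|\xi_{\rm tail}\|}\ge\frac{\rho^R}{\sqrt2}\|\xi_\circ\| .
$$

By (C.5), this implies $\|\hat x-x^\star\|\ge\rho^RD/2$. Strong convexity and the bound $\vartheta\le1/2$ now give

$$
f(\hat x)-f^\star\ge\frac{\mu D^2}8\rho^{2R}\ge\frac{\mu D^2}8e^{-4\vartheta R}.
$$

By averaging, there is a fixed $U$ for which this holds with probability at least $1/3$ over the randomness of the algorithm. Substituting (C.1) completes the proof. ∎

## D Proofs for Placements

### D.1 Construction of Sharings (Proof of Lemma 6)

In both constructions $e=(0,1)$. To verify that $\|P_{W_i}e\|^2\le1/2$, it suffices to find $z_i$ with $\|z_i\|\le1$ and $(-z_i,1)\perp W_i$. Indeed, $\operatorname{dist}(e,W_i)\ge1/\|(-z_i,1)\|\ge1/\sqrt2$ in that case.

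(1) Let $\mathcal Y:=\{Y\succeq0:\ Y\mathbf 1=0,\ \operatorname{tr}Y=N\}$, and let $w_i$ denote row $i$ of $w$. The least $\sigma^2$ in (2) equals

$$
J(w,p):=\max_{Y\in\mathcal Y}\sum_i\frac{w_i^\top Yw_i}{N^2p_i}.
$$

The sum is linear in $Y$ and jointly convex and continuous in $(w,p)$. The set $\mathcal Y$ is convex and compact. By Sion's minimax theorem, there is $Y\in\mathcal Y$ for which the infimum of the sum over all splittings equals $\sigma_\pm^2$, where $\sigma_\pm=\sigma_\pm(\mathcal S)$.

Write $Y$ as the Gram matrix of vectors $u_j$. Then $\operatorname{avg}_ju_j=0$ and $\operatorname{avg}_j\|u_j\|^2=1$. Taking the infimum over $p$ gives

$$
\sigma_\pm=\inf_w\sum_i\|\operatorname{avg}_jw_{ij}u_j\| .
$$

This is the distance from the origin to an affine subspace, measured in a sum of Euclidean norms. By norm duality, there are vectors $z_i$ with $\|z_i\|\le1$ such that

$$
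\operatorname{avg}_j\sum_iw_{ij}\langle z_i,u_j\rangle=\sigma_\pm\qquad\text{for every admissible }w .
$$

Moving weight between two owners of $j$ shows that $\langle z_i,u_j\rangle$ takes the same value $\theta_j$ for all $i$ with $j\in S_i$. Thus $\operatorname{avg}_j\theta_j=\sigma_\pm$ and $|\theta_j|\le\|u_j\|$.

Set $b_j:=(u_j,\theta_j)/\sigma_\pm$. Then $\operatorname{avg}_jb_j=(0,1)$, $(-z_i,1)\perp W_i$ and $\operatorname{avg}_j\|b_j\|^2\le2/\sigma_\pm^2$. The matrix condition holds with $\nu=\tau$, since the norm of a positive semidefinite matrix is at most its trace.

(2) Enlarge each $S_i$ to size exactly $m$. A sharing for the enlarged placement is also a sharing for the original one. Let $\chi:=m/N\le1/2$, and define the unit vectors

$$
z_i:=\frac{\mathbf 1_{S_i}-\chi\mathbf 1}{\sqrt{N\chi(1-\chi)}}\in\mathbb R^N .
$$

Let $P$ be the projector onto their span, and let $P_j$ be its $j$-th column. Then $P\mathbf 1=0$ and $\operatorname{rank}P\le n$. Set

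$$
b_j:=\Bigl(\sqrt{\tfrac{N\chi}{1-\chi}}\,P_j,\ 1\Bigr).
$$

We have $\operatorname{avg}_jb_j=(0,1)$ and

$$
\operatorname{avg}_jb_jb_j^\top=\operatorname{diag}\bigl(\tfrac\chi{1-\chi}P,\ 1\bigr)\preceq I .
$$

The trace of this matrix is at most $1+2\chi n=1+2c\le3c$, where $c\ge1$ because every function is stored. For $j\in S_i$, we have $\langle z_i,P_j\rangle=(z_i)_j=\sqrt{(1-\chi)/(N\chi)}$. Hence $(-z_i,1)\perp b_j$. ∎

### D.2 Nonnegative and Signed Splittings (Proof of Lemma 7)

(1) The function $J$ is convex and invariant under the symmetries of $\mathcal S$. Averaging a splitting over these symmetries therefore does not increase $J$. By transitivity, every function has the same number $c$ of owners and every device stores the same number $m$ of functions. The averaged splitting is $w_{ij}=1/c$ for $j\in S_i$ and $p_i=1/n$. It is nonnegative, so it is optimal for both definitions.

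The top singular vectors of the incidence matrix are constant, with $s_1^2=cm$. Since $nm=Nc$, we get $J=ns_2^2/(Nc^2)=s_2^2/s_1^2$.

(2) The function $w\mapsto\inf_pJ(w,p)$ is finite and convex, hence continuous. It attains its minimum over the compact set of admissible nonnegative matrices at some $w^\star$. Let $S_i':=\{j:w^\star_{ij}>0\}$. Then $\sigma(\mathcal S')=\sigma(\mathcal S)$.

Every matrix that is admissible for $\mathcal S'$ and close enough to $w^\star$ is nonnegative. So $w^\star$ is a local minimizer among all matrices admissible for $\mathcal S'$. By convexity it is a global one, and $\sigma_\pm(\mathcal S')=\sigma(\mathcal S')$. ∎

### D.3 The Trade-off (Proof of Theorem 9)

(1) Divide the functions into $n$ groups of equal size. For $c\le2$, give one group to each device and take $p_i=1/n$. By Jensen's inequality, this is a balanced $1$-splitting.

For $c\ge3$, take $\mathbf A$ from (F3), and store group $l$ on device $i$ whenever $\mathbf A_{il}>0$. Each device stores at most $m$ functions. Set $w_{ij}=\mathbf A_{il}/c$ for $j$ in group $l$, and $p_i=q_i=1/n$. Given $u\perp\mathbf 1$, let $\bar u\in\mathbb R^n$ be its vector of group means. Then $\bar u\perp\mathbf 1$, and the left-hand side of (2) equals

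$$
\frac{\|\mathbf A\bar u\|^2}{nc^2}\le\frac4c\cdot\frac{\|\bar u\|^2}n\le\frac4c\operatorname{avg}_ju_j^2 .
$$

In both cases we have a balanced $(2/\sqrt c)$-splitting. The better option has $\lambda\le12\Lambda_c$, and the claim follows from Theorem 3 as in the proof of Corollary 4.

(2) Lemma 6(2) provides a sharing with $\tau^2=3c$ and $\nu=1$. For these values,

$$
\min\{L/\tau^2,\ \delta/(\tau\nu)\}\ge\Lambda_c/3 .
$$

Both claims now follow from Theorem 5, the second with the choice of $\mu$ given after (4). ∎
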